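\documentclass[12pt]{article}

\usepackage{amsmath,amsthm}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathcal F}

\begin{document}

\begin{center}
\Large\textbf{On the Exact Joint Region of Three Dependence Coefficients of Extreme Value Copulas}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine all triples formed by the upper tail dependence coefficient and the Kendall and Spearman correlation coefficients of a bivariate extreme value copula. When the first two coefficients are given, the third fills an interval whose lower end is the known bound of Trutschnig and Mroz. We find the upper end and show that it is attained by a single copula, which is symmetric. This copula and the bound are described parametrically, through an explicit ordinary differential equation. Two upper estimates in closed form are also derived.
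\end{abstract}

\section{Introduction}

Dependence between two random variables is usually summarized by a few numerical coefficients. Once a class of models is chosen, these coefficients constrain one another, and it is natural to ask which combinations of their values can occur. We answer this question for the three most common coefficients in the class of bivariate extreme value models.

A (bivariate) \emph{copula\/} is the distribution function $C$ of a pair of random variables that are each uniform on $[0,1]$. By Sklar's theorem, a random vector $(X,Y)$ with continuous marginal distribution functions $F_X$ and $F_Y$ has the joint distribution function $C(F_X(x),F_Y(y))$ for exactly one copula $C$. For the general theory, see \cite{Nel}. We deal with the following coefficients.

1. \emph{Spearman's correlation coefficient\/}
$$
\rho=12\int_0^1\int_0^1C(u,v)\,du\,dv-3.
$$

2. \emph{Kendall's correlation coefficient\/}
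$$
\tau=4\int_0^1\int_0^1C(u,v)\,dC(u,v)-1.
$$

3. \emph{The upper tail dependence coefficient\/}
$$
\lambda=\lim_{t\uparrow1}\frac{1-2t+C(t,t)}{1-t}.
$$

Neither $\rho$ nor $\tau$ can decrease when $C$ increases pointwise \cite[Theorem~5.1.9]{Nel}.

\emph{Extreme value copulas\/} describe the limit laws of componentwise maxima. They are exactly the functions of Pickands' form
$$
C(u,v)=(uv)^{A(\ln v/\ln (uv))},
$$
where the \emph{dependence function\/} $A$ is convex on $[0,1]$ and $\max\{t,1-t\}\le A(t)\le1$. For these copulas $\lambda=2(1-A(1/2))$, and the correlation coefficients are given by the standard formulas (see, e.g., \cite{KGJT})
\begin{equation}\label{coefA}
\begin{gathered}
\rho=12\int_0^1\frac{dt}{(1+A)^2}-3,\\
\tau=\int_0^1\frac{t(1-t)}{A}\,dA'=1-\int_0^1\frac{(A-tA')(A+(1-t)A')}{A^2}\,dt.
\end{gathered}
\end{equation}
The value $\lambda=0$ forces $C(u,v)=uv$ and $\rho=\tau=0$, while $\lambda=1$ forces $C(u,v)=\min\{u,v\}$ and $\rho=\tau=1$.

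A basic example is the Marshall--Olkin copula $\min\{u^{1-\alpha}v,uv^{1-\beta}\}$, $0<\alpha,\beta\le1$, for which
\begin{equation}\label{mo}
\lambda=\min\{\alpha,\beta\},\qquad \tau=\frac{\alpha\beta}{\alpha+\beta-\alpha\beta},\qquad \rho=\frac{3\tau}{2+\tau}.
\end{equation}

In the class of all copulas, the exact region of $(\tau,\rho)$ was found in \cite{SPT}, and exact regions of some triples of coefficients were recently obtained in \cite{FT,KB}. For extreme value copulas, the Hutchinson--Lai inequalities between $\rho$ and $\tau$ were studied by variational methods in \cite{Hurl}; a reservation about that proof is made in \cite{TM}, and we do not use these inequalities. Trutschnig and Mroz \cite{TM} proved that every extreme value copula satisfies the sharp inequality
\begin{equation}\label{tm}
\rho\ge\frac{3\tau}{2+\tau},
\end{equation}
and they expected sharp upper bounds to be harder to obtain.

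Our starting point is the theorem of Lebedev \cite[Theorem~2]{Leb}: every extreme value copula satisfies
\begin{equation}\label{leb}
\frac{\lambda}{2-\lambda}\le\tau\le\lambda,\qquad
\frac{3\lambda}{4-\lambda}\le\rho\le\rho^+(\lambda):=1-16\left(\frac{1-\lambda}{4-\lambda}\right)^2,
\end{equation}
and each of the four bounds is attained. Closely related is the work \cite{KGJT}, which gives the best pointwise bounds on $A$ when either $\rho$ or $\tau$ is known.

The inequalities \eqref{tm} and \eqref{leb} link two coefficients at a time, and even together they admit impossible triples. For instance, at $\lambda=0.5$ and $\tau=0.35$ they allow all $\rho$ from $0.447$ to $0.673$, whereas we will see that $\rho<0.472$. Below we find the exact set of triples $(\lambda,\tau,\rho)$ on the whole class of bivariate extreme value copulas (Theorem~\ref{main}). The main task is to maximize $\rho$ for given $\lambda$ and $\tau$, and we begin by choosing coordinates in which this problem becomes convex.

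\section{Main Results and Discussion}

From now on $\lambda\in(0,1)$ is fixed and
$$
h=\frac{2}{2-\lambda}\in(1,2).
$$
With a dependence function $A$ we associate the curve
\begin{equation}\label{curve}
x=\frac{2t-1}{A(t)},\qquad f(x)=\frac1{A(t)},\qquad 0\le t\le1.
\end{equation}
This is the level curve $C(u,v)=e^{-1}$ in the coordinates $\ln(u/v)$ and $-\ln(uv)$. Up to a linear change of variables, it bounds the polar of the dependency set, which was studied by Molchanov \cite{Mol}.

Let $\F_\lambda$ be the set of concave functions $f$ on $[-1,1]$ such that
$$
1\le f(x)\le2-|x|,\qquad f(0)=h.
$$
We denote the slope and the intercept of the tangent at $x$ by
$$
q=f'(x),\qquad c=f(x)-xf'(x).
$$
For $f\in\F_\lambda$, concavity gives $|q|\le1$ and $h\le c\le2$, and $c$ is nondecreasing on $[0,1]$. The set $\F_\lambda$ is convex, and it is compact in the uniform norm.

\begin{theorem}\label{conv}
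Formula\/ \eqref{curve} defines a bijection between bivariate extreme value copulas with a given\/ $\lambda\in(0,1)$ and the set\/ $\F_\lambda$. It preserves the pointwise order in both directions, and
\begin{equation}\label{coef}
\tau(f)=1-\frac12\int_{-1}^1\frac{1-q^2}{c}\,dx,\qquad
\rho(f)=3-6\int_{-1}^1\frac{dx}{(1+f)^2}.
\end{equation}
On\/ $\F_\lambda$ both functionals are continuous, $\tau$ is convex, and\/ $\rho$ is strictly concave.
\end{theorem}

\begin{proof}
The projective map $(t,s)\mapsto((2t-1)/s,1/s)$ sends the triangle with vertices $(0,1)$, $(1/2,1/2)$, $(1,1)$ onto the triangle with vertices $(-1,1)$, $(0,2)$, $(1,1)$, and it takes segments to segments. Hence it matches the convex sets $\{A(t)\le s\le1\}$ with the convex sets $\{1\le y\le f(x)\}$, preserving inclusion. Since $f(0)=1/A(1/2)$ and $C$ decreases with $A$, we obtain the bijection and the statement on order.

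From $t=(f+x)/(2f)$ and $A=1/f$ we find, almost everywhere,
$$
\frac{dt}{dx}=\frac{c}{2f^2},\quad A'=-\frac{2q}{c},\quad
A-tA'=\frac{1+q}{c},\quad A+(1-t)A'=\frac{1-q}{c}.
$$
Substitution in \eqref{coefA} gives the formula for $\tau$, and also $\rho=6\int_{-1}^1c(1+f)^{-2}dx-3$. The latter turns into the formula in \eqref{coef} because $(x/(1+f))'=(1+c)/(1+f)^2$ and $f(\pm1)=1$. Strict concavity of $\rho$ is now clear. Uniform convergence of concave functions implies convergence of their derivatives almost everywhere, so continuity follows by dominated convergence.

It remains to prove that $\tau$ is convex. Linear interpolation at the points $k/n$ shows that piecewise linear functions are dense in $\F_\lambda$. It is therefore enough to consider a segment joining two such functions. Let $f$ be a point of this segment and $\varphi$ the difference of its ends, so that $\varphi(0)=\varphi(\pm1)=0$. By \eqref{coef},
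$$
\frac{d^2}{d\varepsilon^2}\tau(f+\varepsilon\varphi)\Big|_{\varepsilon=0}=\int_{-1}^1J\,dx,\qquad
J=\frac{(f\varphi'-q\varphi)^2-(\varphi-x\varphi')^2}{c^3}.
$$
We show that $\int_0^1J\,dx\ge0$; the interval $[-1,0]$ is then handled by reflection. Put $\varphi=x\psi$ on $(0,1]$. The function $\psi$ is Lipschitz, $\psi(1)=0$, and
$$
J=P\psi'^2+\frac{2xf}{c^2}\,\psi\psi'+\frac{\psi^2}{c},\qquad P=\frac{x^2(f^2-x^2)}{c^3}.
$$

We apply Legendre's classical device of subtracting a total derivative (see \cite[Chapter~5]{GF}). For $0<x<1$ set
$$
r=\frac{f-1}{1-x},\qquad b=1+r=f+xr=\frac{f-x}{1-x},\qquad W=\frac{xf}{bc}.
$$
Comparing the tangent at $x$ with the chords to $(1,1)$ and $(-1,1)$, we get
$$
-r\le q\le\frac{f-1}{1+x}\le r.
$$
On each interval of linearity of $f$, the intercept $c$ is constant and $b'=b(q+r)/(f-x)$. Also $b-c=x(q+r)$. On such an interval we therefore have
\begin{equation}\label{form}
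J-(W\psi^2)'=P\psi'^2+2G\psi\psi'+H\psi^2,
\end{equation}
where
\begin{gather*}
G=\frac{xf}{c^2}-W=\frac{x^2f(q+r)}{bc^2},\\
H=\frac1c-W'=\frac{x}{bc}\left(r-q+\frac{f(q+r)}{f-x}\right)\ge\frac{xf(q+r)}{bc(f-x)}.
\end{gather*}
Since $0\le q+r\le b$ and $xf\le f+x$,
$$
PH-G^2\ge\frac{x^3f(q+r)}{b^2c^4}\bigl(b(f+x)-xf(q+r)\bigr)\ge0.
$$
As $P>0$, the expression \eqref{form} is nonnegative. Integrate it over all intervals of linearity. The function $W$ is bounded, $W(0+)=0$, and $\psi(1)=0$, so
$$
\int_0^1J\,dx\ge\sum_i\bigl(W(x_i-)-W(x_i+)\bigr)\psi^2(x_i),
$$
where $x_i$ are the break points of $f$ in $(0,1)$. At these points $c$ jumps upwards, while $f$ and $b$ are continuous. Thus every term of the sum is nonnegative.
\end{proof}

It follows that for every $\kappa>0$ the functional
$$
L_\kappa(f)=\tau(f)-\frac{\kappa}{12}\,\rho(f)
$$
has exactly one minimizer on $\F_\lambda$. This minimizer is even, because $L_\kappa$ is invariant under the reflection $x\mapsto-x$. In the same way, $\rho$ has a unique maximizer, which is even. An even function in $\F_\lambda$ does not exceed $h$, so this maximizer is
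$$
f_\infty(x)=\min\{h,\,2-|x|\},\qquad \rho(f_\infty)=\rho^+(\lambda).
$$
We will also need an identity from \cite[Lemma~1]{Leb}, which in our coordinates reads
\begin{equation}\label{tangent}
\tau\bigl(\min\{h+\sigma x,\,2-|x|\}\bigr)=1-\frac{2-h}{h}=\lambda,\qquad |\sigma|\le h-1.
\end{equation}
Indeed, only the piece of slope $\sigma$ contributes to the first integral in \eqref{coef}, and it lies over an interval of length $2(2-h)/(1-\sigma^2)$.

Let us now construct the minimizers of $L_\kappa$. Put
$$
D=\frac{\kappa}{(1+f)^3}-\frac{1-q^2}{c^2},\qquad K=\frac{(1-q^2)(1+c)(1+f)^2}{c^2}.
$$
Given $\kappa>0$ and $z\in(0,1)$, define an even function $f=f_{\kappa,z}$ in three steps.

1. On $[z,1]$ put $f(x)=2-x$.

2. To the left of $z$, follow the solution of the Cauchy problem
\begin{equation}\label{ode}
(f^2-x^2)f''=-c^3D,\qquad f(z)=2-z,\quad f'(z)=-1,
\end{equation}
until the first point $w$ at which
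\begin{equation}\label{stop}
w=0,\qquad\text{or}\qquad q(w)=0,\qquad\text{or}\qquad K(w)=\kappa.
\end{equation}

3. On $[0,w]$ continue $f$ along its tangent at $w$.

The relevant values of $\kappa$ start from
$$
\kappa_0=\frac{4(2-h)(1+h)}{h}=\frac{4(1-\lambda)(4-\lambda)}{2-\lambda}.
$$

\begin{lemma}\label{exist}
The function\/ $f_{\kappa,z}$ is well defined and concave, lies between\/ $1$ and\/ $2-|x|$, and has a Lipschitz derivative on\/ $[0,1]$. For every\/ $\kappa>\kappa_0$ there exists\/ $z\in(0,1)$ such that\/ $f_{\kappa,z}(0)=h$.
\end{lemma}

\begin{proof}
If $x\ge0$ and $q\le0$, then $c\ge f$, and hence
\begin{equation}\label{DK}
D\ge\frac{\kappa-K}{(1+c)(1+f)^2}.
\end{equation}
At $z$ we have $q=-1$ and $K=0$. As long as none of the conditions \eqref{stop} has been met, $q<0$ and $K<\kappa$. Then $c\ge f\ge2-z$, $f^2-x^2\ge4(1-z)$, and $D>0$. Consequently $f''<0$, $-1\le q<0$, and $f\le2-x$. So $(x,f,q)$ stays in a compact set on which the equation \eqref{ode} is nonsingular. The solution therefore reaches a point $w\in[0,z)$ satisfying \eqref{stop}, and it extends a little beyond $w$. This proves the first statement.

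Next we show that $w$ depends continuously on $z$. Suppose first that $w>0$, and consider the extended solution of \eqref{ode}. By continuity, $D(w)\ge0$ and $f''(w)\le0$.

If $q(w)=0$, then $D(w)>0$. Otherwise the constant $f(w)$ would solve the differential equation with the same data at $w$, and by uniqueness this contradicts $q(z)=-1$. Thus $f''(w)<0$, and $q>0$ immediately to the left of $w$.

If $q(w)<0$, then $K(w)=\kappa$. The function $K$ is the product of the factors $1-q^2$, $(1+c)/c^2$, and $(1+f)^2$, all positive at $w$. Since $c'=-xf''$, the first two have nonpositive derivatives at $w$, and the third has a negative one. Thus $K>\kappa$ immediately to the left of $w$.

Now let $z_n\to z$, with stopping points $w_n$. Solutions depend continuously on initial data, and the strict inequalities $q<0$, $K<\kappa$ hold on $(w,z]$. This gives $\limsup w_n\le w$. If $w>0$, one of these inequalities is strictly reversed immediately to the left of $w$, which gives $\liminf w_n\ge w$; for $w=0$ this is trivial. Hence $w$ and $f_{\kappa,z}(0)=c(w)$ are continuous in $z$.

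For small $z$ we have $f_{\kappa,z}(0)\ge2-z>h$. It remains to check that $f_{\kappa,z}(0)<h$ when $\kappa>\kappa_0$ and $z$ is close to $1$. The quantity
$$
\kappa_\varepsilon=\frac{(1-(h-1-\varepsilon)^2)(1+h)(2+\varepsilon)^2}{h^2}
$$
tends to $\kappa_0$ as $\varepsilon\to0$. Fix $\varepsilon\in(0,h-1)$ with $\kappa_\varepsilon<\kappa$, and suppose that $z>1-\varepsilon$ and $f_{\kappa,z}(0)\ge h$. On $[1-\varepsilon,1]$ we then have
$$
f\le1+\varepsilon,\qquad c\ge h,\qquad -q\ge-xq=c-f\ge h-1-\varepsilon>0,
$$
so that $K\le\kappa_\varepsilon$. Therefore $w<1-\varepsilon$. Use \eqref{ode} and \eqref{DK}, together with $c\ge1$, $(1+c)(1+f)^2\le27$, and $f^2-x^2\le4(1-x)$. We obtain
$$
1\ge-\int_{1-\varepsilon}^zf''\,dx\ge\frac{\kappa-\kappa_\varepsilon}{108}\,\ln\frac{\varepsilon}{1-z},
$$
which is impossible for $z$ close to $1$.
\end{proof}

For $\kappa>\kappa_0$, write $f_\kappa=f_{\kappa,z}$, where $z$ is chosen so that $f_\kappa(0)=h$. Also put
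$$
f_{\kappa_0}(x)=h-(h-1)|x|,
$$
which corresponds to the Marshall--Olkin copula with $\alpha=\beta=\lambda$. For this function we set $w=z=1$; note that $K(w)=\kappa_0$.

\begin{lemma}\label{opt}
For every\/ $\kappa\ge\kappa_0$, the function\/ $f_\kappa$ is the minimizer of\/ $L_\kappa$ on\/ $\F_\lambda$. The number\/ $z$ in Lemma\/~\textup{\ref{exist}} is unique, and different values of\/ $\kappa$ give different functions\/ $f_\kappa$.
\end{lemma}

\begin{proof}
Write $f=f_\kappa$. Since $L_\kappa$ is convex and its minimizer is even, it suffices to show that the right derivative $\Delta$ of $L_\kappa(f+\varepsilon\varphi)$ at $\varepsilon=0$ is nonnegative whenever $f+\varphi$ is an even element of $\F_\lambda$. By \eqref{coef},
$$
\Delta=\int_0^1\left[N\varphi'+\left(\frac{1-q^2}{c^2}-\frac{2\kappa}{(1+f)^3}\right)\varphi\right]dx,\qquad
N=\frac{2q}{c}-\frac{x(1-q^2)}{c^2}.
$$
The function $N$ is Lipschitz on $[0,1]$, and $c'=-xf''$ yields
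$$
N'=\frac{2(f^2-x^2)f''}{c^3}-\frac{1-q^2}{c^2}.
$$
Integrating by parts with $\varphi(0)=\varphi(1)=0$ and using \eqref{ode}, we get
$$
-\frac{\Delta}{2}=\int_0^1\left(D+\frac{(f^2-x^2)f''}{c^3}\right)\varphi\,dx
=\int_0^wD\varphi\,dx+\int_z^1D\varphi\,dx.
$$
On $(z,1)$ we have $D>0$ and $\varphi\le0$, so the last integral is nonpositive. We claim the same for the integral over $[0,w]$, and go through the cases in \eqref{stop}. For $w=0$ there is nothing to prove.

If $q(w)=0$, then on $[0,w]$ we have $f=h$ and $D=D(w)\ge0$. Here $\varphi\le0$, because the even concave function $f+\varphi$ does not exceed $h$. The claim follows.

Finally, let $w>0$ and $K(w)=\kappa$. On $[0,w]$ the quantities $c$ and $q\le0$ are constant. Hence $D$ is nondecreasing there, and
$$
\int_0^wxD\,dx=\frac{w^2}{2}\left(\frac{\kappa}{(1+c)(1+f(w))^2}-\frac{1-q^2}{c^2}\right)=0.
$$
The function $\varphi$ is concave on $[0,w]$ and vanishes at $0$, so $\varphi(x)/x$ is nonincreasing. Chebyshev's integral inequality with the weight $x$ gives
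$$
\int_0^wD\varphi\,dx=\int_0^wD\,\frac{\varphi}{x}\,x\,dx
\le\frac{2}{w^2}\int_0^wxD\,dx\int_0^w\varphi\,dx=0.
$$
Thus $\Delta\ge0$ in all cases.

The minimizer is unique, and it determines $z$ as the least $x\in[0,1]$ with $f(x)=2-x$. If $z=1$, then $\kappa=\kappa_0$. If $z<1$, then $\kappa$ is recovered from
$$
f''(z-)=-\frac{2\kappa}{(1-z)(3-z)^3}.
$$
This proves the remaining statements.
\end{proof}

We can now describe the joint region.

\begin{theorem}\label{main}
Let\/ $0<\lambda<1$. As\/ $\kappa$ runs over\/ $[\kappa_0,\infty]$, the value\/ $\tau(f_\kappa)$ increases continuously and strictly from\/ $\lambda/(2-\lambda)$ to\/ $\lambda$, so that the equality
$$
R_\lambda(\tau(f_\kappa))=\rho(f_\kappa),\qquad \kappa_0\le\kappa\le\infty,
$$
defines a function\/ $R_\lambda$ on this interval. A bivariate extreme value copula with coefficients\/ $\lambda$, $\tau$, and\/ $\rho$ exists if and only if
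\begin{equation}\label{region}
\frac{\lambda}{2-\lambda}\le\tau\le\lambda,\qquad \frac{3\tau}{2+\tau}\le\rho\le R_\lambda(\tau).
\end{equation}
For each such\/ $\tau$, the equality\/ $\rho=R_\lambda(\tau)$ holds for exactly one copula, the symmetric copula given by the corresponding\/ $f_\kappa$. The function\/ $R_\lambda$ is continuous, strictly increasing, and strictly concave, and\/ $R_\lambda'(\tau(f_\kappa))=12/\kappa$ for\/ $\kappa_0\le\kappa<\infty$.
\end{theorem}

\begin{proof}
We first study the parametrization. If $\kappa_n\to\kappa<\infty$, every limit point of $f_{\kappa_n}$ in the compact set $\F_\lambda$ minimizes $L_\kappa$, and so equals $f_\kappa$. If $\kappa_n\to\infty$, every limit point maximizes $\rho$, because $\tau$ is bounded, and so equals $f_\infty$. Hence $T(\kappa)=\tau(f_\kappa)$ and $S(\kappa)=\rho(f_\kappa)$ are continuous on $[\kappa_0,\infty]$. By \eqref{mo} and \eqref{tangent}, $T(\kappa_0)=\lambda/(2-\lambda)$ and $T(\infty)=\lambda$.

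For $\kappa_0\le\kappa<\kappa'<\infty$, Lemma~\ref{opt} gives $L_\kappa(f_\kappa)<L_\kappa(f_{\kappa'})$ and $L_{\kappa'}(f_{\kappa'})<L_{\kappa'}(f_\kappa)$, that is,
$$
\frac{\kappa}{12}\bigl(S(\kappa')-S(\kappa)\bigr)<T(\kappa')-T(\kappa)<\frac{\kappa'}{12}\bigl(S(\kappa')-S(\kappa)\bigr).
$$
Therefore $S$ and $T$ are strictly increasing, and the corresponding difference quotient of $R_\lambda$ lies between $12/\kappa'$ and $12/\kappa$. All the stated properties of the function $R_\lambda$ follow.

Next we prove that \eqref{region} is necessary. The bounds on $\tau$ are in \eqref{leb}, and the lower bound on $\rho$ is \eqref{tm}. Given $f\in\F_\lambda$, choose $\kappa$ with $\tau(f)=T(\kappa)$. If $\kappa<\infty$, the inequality $L_\kappa(f)\ge L_\kappa(f_\kappa)$ says that $\rho(f)\le\rho(f_\kappa)$, with equality only for $f=f_\kappa$. For $\kappa=\infty$ the same is true because $f_\infty$ is the unique maximizer of $\rho$. Since $f_\kappa$ is even, its copula is symmetric.

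To prove sufficiency, fix $\tau_*\in[\lambda/(2-\lambda),\lambda]$. By \eqref{mo}, some Marshall--Olkin copula with $\alpha=\lambda$ and $\beta\in[\lambda,1]$ has $\tau=\tau_*$ and $\rho=3\tau_*/(2+\tau_*)$. Let $g_0\in\F_\lambda$ be its function, and let $\sigma$ be the slope of a supporting line of $g_0$ at $0$; then $|\sigma|\le h-1$. Let $g_1$ be the function $f_\kappa$ with $T(\kappa)=\tau_*$. For $0\le s\le1$ put
$$
g_s=(1-s)g_0+sg_1,\qquad e_s(x)=\min\{h+(1-s)\sigma x,\,2-|x|\}.
$$
Both functions belong to $\F_\lambda$, and $g_s\le e_s$ because $g_1\le h$. By Theorem~\ref{conv} and \eqref{tangent},
$$
\tau(g_s)\le\tau_*\le\lambda=\tau(e_s).
$$
The value $\tau((1-\theta)g_s+\theta e_s)$ is continuous in $(s,\theta)\in[0,1]^2$ and nondecreasing in $\theta$. Hence the set $\Gamma$ on which it equals $\tau_*$ is compact, and its section at each $s$ is a nonempty interval.

The set $\Gamma$ is connected. Indeed, if it were split into two disjoint nonempty compact sets, each section would lie in one of them, and their projections would split $[0,1]$ in the same way. Moreover, $\Gamma$ contains $(0,0)$ and $(1,0)$. So the continuous function $\rho((1-\theta)g_s+\theta e_s)$ takes on $\Gamma$ all values between $\rho(g_0)=3\tau_*/(2+\tau_*)$ and $\rho(g_1)=R_\lambda(\tau_*)$.
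\end{proof}

Let us compare this with \eqref{leb}. For a given $\lambda$, those inequalities place $(\tau,\rho)$ in a rectangle, and the two symmetric extremal copulas of \cite{Leb} give its lower left and upper right corners. They are the ends $f_{\kappa_0}$ and $f_\infty$ of our family, and the graph of $R_\lambda$ joins these corners. In particular, $\rho\le R_\lambda(\tau)$ is strictly stronger than $\rho\le\rho^+(\lambda)$ whenever $\tau<\lambda$. The extremal dependence functions in \cite{Leb,TM} are piecewise linear, whereas each $f_\kappa$ with $\kappa_0<\kappa<\infty$ contains a curved arc.

We do not have a closed formula for $R_\lambda$. A point of its graph is found by solving \eqref{ode}, fixing $z$ from the equation $f_{\kappa,z}(0)=h$, and evaluating \eqref{coef}. It is therefore useful to have elementary estimates as well.

\begin{corollary}
Every bivariate extreme value copula with\/ $0<\lambda<1$ satisfies
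\begin{equation}\label{lin}
\rho\le\frac{3\lambda}{4-\lambda}+\frac{3(2-\lambda)}{(1-\lambda)(4-\lambda)}\left(\tau-\frac{\lambda}{2-\lambda}\right)
\end{equation}
and
\begin{equation}\label{quad}
\rho\le\rho^+(\lambda)-\frac{144(2-\lambda)}{(4-\lambda)^3}\,(\lambda-\tau)^2.
\end{equation}
For each\/ $\lambda$, the factor in front of the bracket in\/ \eqref{lin} is the smallest possible.
\end{corollary}

\begin{proof}
The right-hand side of \eqref{lin} is the tangent to the concave function $R_\lambda$ at its left end, where the slope is $12/\kappa_0$. This gives \eqref{lin} and its optimality.

By Theorem~\ref{main}, it suffices to prove \eqref{quad} for even $f\in\F_\lambda$. Then $F(x)=-f'(x+)$, $0\le x<1$, is the distribution function of a random variable $Z$ with values in $[0,1]$, and $\mathbf EZ=\int_0^1(1-F)\,dx=2-h$. Let $Q$ be its quantile function and $V$ its variance. From \eqref{coef}, $c\ge h$, and $1-\lambda=(2-h)/h$ we obtain
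$$
h(\lambda-\tau)\le\int_0^1F(1-F)\,dx=\int_0^1(2p-1)(Q(p)-\mathbf EZ)\,dp\le\sqrt{V/3}.
$$
The last step is the usual Cauchy--Schwarz bound for Gini's mean difference. On $[0,1]$ we have $f(x)=h-\mathbf E(x-Z)_+$ and $f_\infty(x)=h-(x-\mathbf EZ)_+$, whence $\int_0^1(f_\infty-f)\,dx=V/2$. Since $f\le f_\infty\le h$,
$$
\rho^+(\lambda)-\rho=12\int_0^1\left(\frac1{(1+f)^2}-\frac1{(1+f_\infty)^2}\right)dx
\ge\frac{12V}{(1+h)^3}\ge\frac{36h^2(\lambda-\tau)^2}{(1+h)^3}.
$$
Substituting $h=2/(2-\lambda)$ gives \eqref{quad}.
\end{proof}

The following table illustrates these estimates for $\lambda=1/2$, where \eqref{leb} gives the upper bound $33/49\approx0.673$ for every $\tau$. The entries are rounded to three decimals.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$\tau$ & lower bound \eqref{tm} & smaller of the bounds \eqref{lin}, \eqref{quad}\\
\hline
$1/3$ & 0.429 & 0.429\\
0.35 & 0.447 & 0.471\\
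0.40 & 0.500 & 0.600\\
0.45 & 0.551 & 0.661\\
0.50 & 0.600 & 0.673\\
\hline
\end{tabular}
\end{center}

Finally, an extreme value copula has the diagonal $C(u,u)=u^{2-\lambda}$. As noted in \cite{Leb}, Blomqvist's coefficient $4C(1/2,1/2)-1$ then equals $2^\lambda-1$. Likewise, Spearman's footrule $6\int_0^1C(u,u)\,du-2$ equals $2\lambda/(3-\lambda)$. Both are strictly increasing in $\lambda$, so Theorem~\ref{main} also gives the exact joint region of $\tau$, $\rho$, and either of these coefficients for bivariate extreme value copulas.

\end{document}
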